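# Sharp Stepsize Ratio Bounds for the Zero-Stability of Implicit Peer Triplets in ODE-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known variable-stepsize Peer triplets for optimal control come with narrow intervals of admissible stepsize ratios, such as $[0.57,2.1]$ for the pulcherrima triplet. We determine how much of this restriction is intrinsic. For a method with $s$ stages, order $q<s$ for state and adjoint, and step-independent matrices $A,K$, the order conditions leave one block of the third coefficient matrix free. If this block may depend on the grid, the optimal decay rate of the parasitic solutions is given exactly by a scalar determinant. Consequently, every such method with $s\ge 2q-1$ that is strongly zero-stable on uniform grids can be made so on any compact interval of ratios. For the pulcherrima triplet, one explicit change of a single coefficient achieves this for all intervals at once. For each $q\ge3$, we construct a diagonally implicit generalization with positive weights and $2q-2$ stages which can also be stabilized on any compact interval. Strong zero-stability is shown to give order $q$ for smooth, regular, unconstrained control problems without grid smoothness. Stiff stability on non-uniform grids is not addressed.

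## 1 Introduction

Lang and Schmitt [7, 8, 9, 10] have designed implicit Peer two-step methods for the problem

$$
\text{minimize } \mathcal C\big(y(T)\big)\quad\text{subject to}\quad y'=f(y,u)\ \text{ on }(0,T],\quad y(0)=y_0. \tag{1}
$$

In these methods, all stages of the state and of its discrete adjoint have the same high order. With variable stepsizes, however, the two-step form makes zero-stability a serious issue. The two triplets in [10], the pulcherrima triplet `AP4o33vgi` and `AP4o33vsi`, are certified for stepsize ratios in $[0.57,2.10]$ and $[0.65,1.80]$. The first interval was obtained by retuning the one coefficient $\hat b_{44}$ which the order conditions leave free. This suggests the question studied here: *for a given method, how large can the interval be made by the free coefficients alone?*

Ratio bounds are classical for backward differentiation formulas [4, 5]. Peer methods without such bounds exist for initial value problems [12], but they are not subject to adjoint order conditions. For triplets, the available results are sufficient conditions based on one fixed weighted norm [9, 10]. This approach has recently been extended to stiff problems [11].

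The original contribution of this paper is a necessary and sufficient criterion. To each method we attach a scalar Laurent polynomial $\Delta(\sigma,\tau)$ in two consecutive ratios. Its largest long-run geometric mean determines the optimal decay rate of the parasitic solutions (Theorem 4.1). The forward conditions contribute positive powers of the ratios to $\Delta$, and the adjoint conditions negative ones. Often these powers cancel along every grid, and Corollary 4.1 says exactly when the restriction disappears. Table 1 shows the outcome for the triplets from [10].

| triplet | ratios in [10] | $\Delta(\sigma,\tau)$ | attainable through $\hat b_{44}$ alone |
|---|---|---|---|
| `AP4o33vgi` | $[0.57,2.10]$ | $\frac3{32}\,\sigma/\tau$ | every compact interval in $(0,\infty)$ |
| `AP4o33vsi` | $[0.65,1.80]$ | $\approx(0.172-0.236\,\sigma)\,\sigma/\tau$ | exactly those in $(0,\sigma^*)$, $\sigma^*\approx4.96$ |

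*Table 1: Intervals of strong zero-stability.*

The free block acts as a time-varying output feedback. The power of such feedback is known in control theory, see Aeyels and Willems [1] and Artstein and Weiss [2], and Lemma 4.1 is in their spirit.

Section 2 fixes the setting, and Section 3 reduces zero-stability to a three-term recursion. The criterion is proved in Section 4. It is applied to four-stage triplets in Section 5 and to a new family of arbitrary order in Section 6. Global errors are estimated in Section 7, and Section 8 concludes.

We write $e_i$ for unit vectors, $\mathbb 1$ for the vector of ones, and $\mathbb P_j$ for the real polynomials of degree at most $j$. Polynomials act on vectors componentwise. Kronecker products with identity matrices are suppressed.

## 2 Two-step Peer triplets

Let $0=t_0<\dots<t_{N+1}=T$ be a grid with $h_n=t_{n+1}-t_n$ and $\sigma_n=h_n/h_{n-1}$. The stages $Y_n,P_n,U_n$ approximate state, adjoint and control at the points $t_{ni}=t_n+c_ih_n$, where the nodes $\mathbf c=(c_i)_{i=1}^s$ are distinct. The scheme and its adjoint are [10]

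$$
\begin{aligned}
A_0Y_0&=a\,y_0+h_0KF(Y_0,U_0),\\
A_nY_n&=B_nY_{n-1}+h_nKF(Y_n,U_n),&&1\le n\le N,\\
A_N^{\sf T}P_N&=w\,\nabla\mathcal C(w^{\sf T}Y_N)^{\sf T}+h_NK\nabla_YF(Y_N,U_N)^{\sf T}P_N,\\
A_n^{\sf T}P_n&=B_{n+1}^{\sf T}P_{n+1}+h_nK\nabla_YF(Y_n,U_n)^{\sf T}P_n,&&0\le n<N.
\end{aligned}\tag{2}
$$

Here $F$ applies $f$ to each stage, $K=\operatorname{diag}(\kappa_i)$, and $A_n=A$ for $0<n<N$. The matrices $A_0,A,A_N$ are nonsingular.

Let $2\le q<s$, and abbreviate

$$\nu:=q-1,\qquad k:=s-q.$$

In polynomial form, the conditions of order $q$ from [10, Section 5] require for all $r,v\in\mathbb P_\nu$ that

$$
Ar(\mathbf c)-Kr'(\mathbf c)=B_n\,r\Big(\frac{\mathbf c-\mathbb 1}{\sigma_n}\Big),\qquad
A^{\sf T}v(\mathbf c)+Kv'(\mathbf c)=B_n^{\sf T}v(\mathbb 1+\sigma_n\mathbf c), \tag{3}
$$

and at the boundaries that

$$
\begin{aligned}
A_0r(\mathbf c)-Kr'(\mathbf c)&=r(0)\,a,& A_0^{\sf T}v(\mathbf c)&=A^{\sf T}v(\mathbf c),\\
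A_N^{\sf T}v(\mathbf c)+Kv'(\mathbf c)&=v(1)\,w,& A_Nr(\mathbf c)&=Ar(\mathbf c).
\end{aligned}\tag{4}
$$

Suppose that $\mathbb 1^{\sf T}A\mathbb 1=1$ and that (3) can be satisfied for two different ratios. Then [9, Lemma 3.1, Corollary 3.1] shows that

$$
v(\mathbf c)^{\sf T}Ar(\mathbf c)=\langle v,r\rangle:=v(0)r(0)+\int_0^1vr'\,dt,\qquad
\sum_{i=1}^s\kappa_i\,g(c_i)=\int_0^1g\,dt \tag{5}
$$

for $v,r\in\mathbb P_\nu$ and $g\in\mathbb P_{2\nu-1}$. We call $(A,K)$ a *standard pair of order $q$* if $A$ is nonsingular, $K$ is diagonal, and (5) holds. Triangularity of $A$ is not assumed unless stated.

The bilinear form in (5) is that of the discontinuous Galerkin method. It is nondegenerate on $\mathbb P_\nu$: if $\langle\cdot,r\rangle=0$, then $v=tr'$ gives $r'=0$, and $v=1$ gives $r=0$.

**Definition 2.1** Let $\mathcal I=[\underline\sigma,\bar\sigma]\subset(0,\infty)$. A *completion* of $(A,K)$ on $\mathcal I$ assigns to each grid with ratios in $\mathcal I$ matrices $B_1,\dots,B_N$ satisfying (3). It has *rate* $\gamma>0$ if the matrices $\bar B_n=A^{-1}B_n$ satisfy

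$$
\|\bar B_n\cdots\bar B_{j+1}-\mathbb 1\mathbb 1^{\sf T}A\|\le\Lambda\gamma^{n-j},\qquad 0\le j<n\le N, \tag{6}
$$

with one constant $\Lambda$ for all these grids. It is *zero-stable* if it has rate one, and *strongly zero-stable* if it has a rate $\gamma<1$.

Strong zero-stability is the property that the weighted norms supply in the convergence proof of [10]. It covers the adjoint scheme by transposition. Since the grid is fixed before (2) is solved, $B_n$ may depend on neighbouring ratios without affecting the form of the discrete adjoint.

## 3 A normal form for the standard method

Let $V_j=(\mathbb 1,\mathbf c,\dots,\mathbf c^{j-1})$, and let $D\in\mathbb R^{s\times k}$ consist of the last $k$ columns of $V_s^{-\sf T}$. The range of $D$ is the orthogonal complement of $\{r(\mathbf c):r\in\mathbb P_\nu\}$. The matrix $M:=D^{\sf T}A^{-1}D$ is the trailing block of $(V_s^{\sf T}AV_s)^{-1}$. Jacobi's formula for complementary minors gives

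$$
\det M=\frac{\det(V_q^{\sf T}AV_q)}{(\det V_s)^2\det A}\ne0, \tag{7}
$$

and the numerator is fixed by (5).

We use the Taylor coefficients $J_xr:=(r^{(j)}(x)/j!)_{j=1}^\nu$ at $x\in\{0,1\}$ and the scaling matrix $S(\sigma):=\operatorname{diag}(\sigma,\dots,\sigma^\nu)$. Tested with $v(\mathbf c)$ and $r(\mathbf c)$, respectively, the left-hand sides in (3) give $v(0)r(0)$ and $v(1)r(1)$ by (5). Hence there are unique $X,X_\dagger\in\mathbb R^{k\times\nu}$ with

$$
\begin{aligned}
Ar(\mathbf c)-Kr'(\mathbf c)&=r(0)\,A\mathbb 1+DXJ_0r,\\
A^{\sf T}v(\mathbf c)+Kv'(\mathbf c)&=v(1)\,A^{\sf T}\mathbb 1+DX_\dagger J_1v.
\end{aligned}\tag{8}
$$

Two Galerkin projections $E,E_\dagger:\mathbb R^s\to\mathbb P_\nu$ are defined by

$$
\langle v,Ey\rangle=v(\mathbf c)^{\sf T}Ay,\qquad \langle E_\dagger y,r\rangle=y^{\sf T}Ar(\mathbf c)\qquad(v,r\in\mathbb P_\nu).
$$

Both map $r(\mathbf c)$ to $r$, and

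$$
EA^{-1}D=0,\qquad E_\dagger A^{-\sf T}D=0,\qquad (Ey)(1)=\langle1,Ey\rangle=\mathbb 1^{\sf T}Ay. \tag{9}
$$

Finally, let $\Gamma$ be the inverse of the matrix with entries

$$\langle t^i,(t-1)^j\rangle=(-1)^{j-1}\Big/\binom{i+j}{i},\qquad 1\le i,j\le\nu.$$

The inverse exists because the form is nondegenerate and $\langle1,(t-1)^j\rangle=0$ for $j\ge1$.

**Lemma 3.1** *Let $(A,K)$ be a standard pair of order $q$.*

*a) The solutions of (3) are exactly the matrices*

$$
B_n=A\mathbb 1\mathbb 1^{\sf T}A+DXS(\sigma_n)J_1E+\big(DX_\dagger S(\sigma_n)^{-1}J_0E_\dagger\big)^{\sf T}+DM^{-1}\beta_nD^{\sf T} \tag{10}
$$

*with arbitrary $\beta_n\in\mathbb R^{k\times k}$.*

*b) The quantities $\eta=\mathbb 1^{\sf T}AY$, $\delta=D^{\sf T}Y$, $\xi=J_1EY$ are coordinates on $\mathbb R^s$. In them, the step $Y_n=\bar B_nY_{n-1}$ reads*

$$
\eta_n=\eta_{n-1},\qquad \delta_n=\beta_n\delta_{n-1}+MXS(\sigma_n)\xi_{n-1},\qquad \xi_n=\Gamma S(\sigma_n)^{-1}X_\dagger^{\sf T}\delta_{n-1}. \tag{11}
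$$

*c) Nonsingular boundary matrices satisfying (4) exist.*

**Proof.** a) The polynomial $\tilde r(t)=r((t-1)/\sigma_n)$ satisfies

$$\mathbb 1^{\sf T}A\tilde r(\mathbf c)=r(0),\qquad S(\sigma_n)J_1\tilde r=J_0r,\qquad D^{\sf T}\tilde r(\mathbf c)=0.$$

So (10) fulfils the first condition in (3) by (8). The second one follows in the same way from $\tilde v(t)=v(1+\sigma_nt)$, for which $\tilde v(\mathbf c)^{\sf T}A\mathbb 1=v(1)$ and $J_0\tilde v=S(\sigma_n)J_1v$. The difference of two solutions annihilates $V_q$ from both sides, so it has the form $DGD^{\sf T}$.

b) There are $1+k+\nu=s$ quantities. If all vanish, then $Y=r(\mathbf c)$ with $r\in\mathbb P_\nu$, and $r=EY=0$ by (9). Hence they are coordinates.

For $\zeta\in\mathbb R^\nu$, let $r_\zeta\in\mathbb P_\nu$ be given by $r_\zeta(1)=0$ and $J_1r_\zeta=\Gamma\zeta$. Then $\langle v,r_\zeta\rangle=\zeta^{\sf T}J_0v$ for all $v\in\mathbb P_\nu$. Taking $v=E_\dagger y$ shows that $(J_0E_\dagger)^{\sf T}\zeta=Ar_\zeta(\mathbf c)$. Therefore

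$$
Y_n=\eta_{n-1}\mathbb 1+r_\zeta(\mathbf c)+A^{-1}D\big(XS(\sigma_n)\xi_{n-1}+M^{-1}\beta_n\delta_{n-1}\big),\qquad \zeta=S(\sigma_n)^{-1}X_\dagger^{\sf T}\delta_{n-1}.
$$

Applying $E$ and $D^{\sf T}$ gives (11).

c) Take $A_0=A-DXJ_0E$ and $A_N^{\sf T}=A^{\sf T}-DX_\dagger J_1E_\dagger$, with $a=A\mathbb 1$ and $w=A^{\sf T}\mathbb 1$. Then (4) follows from (8). By (9), $A^{-1}A_0$ and $A^{-\sf T}A_N^{\sf T}$ are unipotent. $\square$

For $s=4$, the zero pattern in (11) corresponds to the one in [9, Section 4]. We now eliminate $\xi$ and obtain the three-term recursion

$$
\delta_n=\beta_n\delta_{n-1}-C_n\delta_{n-2},\qquad C_n=C(\sigma_n,\sigma_{n-1}), \tag{12}
$$

where

$$
C(\sigma,\tau):=-MXS(\sigma)\,\Gamma\,S(\tau)^{-1}X_\dagger^{\sf T}. \tag{13}
$$

The blocks $\beta_n$ are free, while the $C_n$ are fixed by the pair and the grid. The companion matrices of (12) are

$$
\Theta_n=\begin{pmatrix}\beta_n&-C_n\\ I&0\end{pmatrix}. \tag{14}
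$$

**Lemma 3.2** *A completion has rate $\gamma$ if and only if, uniformly over the grids, the $\beta_n$ are bounded and $\Theta_n\cdots\Theta_{j+1}=O(\gamma^{n-j})$ for $1\le j<n\le N$.*

**Proof.** In the coordinates of Lemma 3.1, we have $\mathbb 1\mathbb 1^{\sf T}A=\operatorname{diag}(1,0)$ and $\bar B_n=\operatorname{diag}(1,Q_n\tilde Q_n)$, with

$$
Q_n=\begin{pmatrix}I&0\\0&\Gamma S(\sigma_n)^{-1}X_\dagger^{\sf T}\end{pmatrix},\qquad
\tilde Q_n=\begin{pmatrix}\beta_n&MXS(\sigma_n)\\ I&0\end{pmatrix}.
$$

Estimate (6) with $n=j+1$ bounds $\beta_n$. Since $\Theta_n=\tilde Q_nQ_{n-1}$, a product of either kind equals a product of the other kind, shorter by one, between two bounded factors. $\square$

## 4 The determinant criterion

The next lemma shows that over sufficiently many steps, the determinant is the only obstacle to contraction.

**Lemma 4.1** *There is a number $L_1=L_1(k)$ such that for all $L\ge L_1$ and all $C_1,\dots,C_L\in\mathbb R^{k\times k}$, the matrices (14) satisfy*

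$$
\inf_{\beta_1,\dots,\beta_L}\|\Theta_L\cdots\Theta_1\|_2=\prod_{n=1}^L|\det C_n|^{1/(2k)}.
$$

**Proof.** The inequality "$\ge$" follows from $|\det\Theta_n|=|\det C_n|$. We prove the converse in three steps.

a) *There is $L_0=L_0(k)$ such that a product of $L_0$ factors with nonsingular $C_n$ can be made equal to any real matrix with the same determinant.* Write

$$
\Theta_n=\begin{pmatrix}I&\beta_n\\0&I\end{pmatrix}\Theta_n^0,\qquad \Theta_n^0=\begin{pmatrix}0&-C_n\\ I&0\end{pmatrix}.
$$

Conjugation with $\Theta_n^0$ interchanges the groups $\mathcal U^+$ and $\mathcal U^-$ of upper and lower block triangular matrices with identity diagonal blocks. Moving all $\Theta_n^0$ to the right, the product becomes $W_{L_0}\cdots W_1\,\Theta^0_{L_0}\cdots\Theta^0_1$. Here the $W_n$ range independently over $\mathcal U^+$ and $\mathcal U^-$ in alternation.

By Gaussian elimination, every matrix in $SL_{2k}(\mathbb R)$ is a product of a bounded number of matrices $I+\theta e_ie_j^{\sf T}$, $i\neq j$. Such a matrix lies in $\mathcal U^\pm$ if $i$ and $j$ belong to different halves of the index set. Otherwise it is the commutator of $I+\theta e_ie_l^{\sf T}$ and $I+e_le_j^{\sf T}$, with $l$ from the other half. Padding with identity factors proves the claim.

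b) *Suppose that $L_0$ consecutive $C_n$ are nonsingular.* Fix the remaining $\beta_n$. By a), the full product is $R_2ZR_1$, where $R_1,R_2$ are fixed and $Z$ is arbitrary with a prescribed nonzero determinant. Take singular value decompositions $R_i=O_i\Sigma_i\tilde O_i^{\sf T}$ and choose $Z=\tilde O_2\Omega O_1^{\sf T}$ with $\Omega$ diagonal. The norm of the product is then the largest modulus of a diagonal entry of $\Sigma_2\Omega\Sigma_1$. Its infimum for fixed $\det\Omega$ is $|\det(R_2ZR_1)|^{1/(2k)}$, also if a singular value vanishes.

c) *Suppose that any $L_0$ consecutive $C_n$ include a singular one.* We claim that for singular $C_n$, any given vector $(\delta_{n-4},\delta_{n-5})$ is annihilated by a suitable product $\Theta_n\cdots\Theta_{n-3}$.

Whenever $\delta_{j-1}\ne0$, the choice of $\beta_j$ in (12) can give $\delta_j$ any value. So we can achieve $\delta_{n-3}\ne0$, unless $\delta_{n-4}=\delta_{n-3}=0$, in which case we are done. Next we make $\delta_{n-2}$ a nonzero null vector of $C_n$, and then we make $\delta_{n-1}=0$. This gives $\delta_n=0$, as claimed.

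Applied to a nonzero vector in the range of the preceding product, the claim lowers the rank of the product. This is possible once in every $L_0+3$ steps. Hence the product can be made zero for $L\ge L_1:=2k(L_0+3)$. $\square$

We define

$$
\Delta(\sigma,\tau):=\det C(\sigma,\tau),\qquad
\mu_L:=\max_{\sigma_0,\dots,\sigma_L\in\mathcal I}\prod_{n=1}^L|\Delta(\sigma_n,\sigma_{n-1})|,\qquad
\mu(\mathcal I):=\lim_{L\to\infty}\mu_L^{1/L}.
$$

The limit exists because $\mu_{L+L'}\le\mu_L\mu_{L'}$. By (13), $\Delta$ is a polynomial in $\sigma$ and $1/\tau$.

**Theorem 4.1** *Let $(A,K)$ be a standard pair with $s$ stages and order $2\le q<s$, and let $\mathcal I\subset(0,\infty)$ be a compact interval. The infimum of the rates of all completions on $\mathcal I$ is*

$$\mu(\mathcal I)^{1/(2(s-q))}.$$

*In particular, a strongly zero-stable completion exists if and only if $\mu(\mathcal I)<1$, and no completion is zero-stable if $\mu(\mathcal I)>1$. Every rate above the infimum is attained with blocks $\beta_n$ from a finite list, selected by the position of the step and a bounded number of neighbouring ratios.*

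**Proof.** Let a completion have rate $\gamma$. Taking determinants in Lemma 3.2 gives $\mu_L=O(\gamma^{2kL})$, so $\mu(\mathcal I)\le\gamma^{2k}$.

Conversely, let $\gamma^{2k}>\mu(\mathcal I)$, and fix $L\ge L_1$ with $\mu_L<\gamma^{2kL}$. By Lemma 4.1, for each $(\sigma_0,\dots,\sigma_L)\in\mathcal I^{L+1}$ there are $\beta_1,\dots,\beta_L$ with

$$\|\Theta_L\cdots\Theta_1\|_2<\gamma^L. \tag{15}$$

With these blocks fixed, (15) persists for nearby ratios. By compactness, finitely many tuples $(\beta_1,\dots,\beta_L)$ serve all of $\mathcal I^{L+1}$.

Now cut the steps $2,\dots,N$ of a grid into windows of length $L$, and use a suitable tuple in each window. Put $\beta_n=0$ in the first step and in the incomplete last window. Then all $\Theta_n$ are uniformly bounded. Any product of consecutive factors consists of full windows and at most $2L$ further factors. By (15) and Lemma 3.2, the completion has rate $\gamma$. $\square$

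**Remark 4.1** Suppose that an existing matrix function $B(\sigma)$ has a rate $\gamma_0<\gamma$ on a subinterval $\mathcal I_0\ni1$. For large $L$, it satisfies (15) on every window with ratios in $\mathcal I_0$. It may then be retained on these windows and in the leftover steps with ratios in $\mathcal I_0$. The method is thus unchanged on uniform grids and keeps its angle of $A(\alpha)$-stability.

**Corollary 4.1** *A standard pair has a strongly zero-stable completion on every compact interval if and only if*

$$
\Delta(\sigma,\tau)=\Delta_0\,(\sigma/\tau)^j\quad\text{with an integer } j\text{ and }|\Delta_0|<1. \tag{16}
$$

*This always holds for $s\ge2q$. For $s=2q-1$, it holds if and only if a strongly zero-stable completion exists on uniform grids.*

**Proof.** If $\Delta=\Delta_0(\sigma/\tau)^j$, the product defining $\mu_L$ telescopes. Hence $\mu(\mathcal I)=|\Delta_0|$ for every $\mathcal I$.

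Conversely, let $\mu(\mathcal I)<1$ for all $\mathcal I$. Alternating ratios give $|\Delta(\sigma,\tau)\Delta(\tau,\sigma)|<1$ for all $\sigma,\tau>0$. A Laurent polynomial which is bounded on the positive quadrant is constant. So $\Delta$ is either zero or a unit in the ring of Laurent polynomials, that is, a monomial $\Delta_0\sigma^j\tau^l$. In the second case, constancy of the product forces $l=-j$, and its bound gives $|\Delta_0|<1$.

For $s\ge2q$, we have $\operatorname{rank}C\le\nu<k$ and thus $\Delta\equiv0$. For $s=2q-1$, all factors in (13) are square, and

$$\Delta(\sigma,\tau)=\Delta(1,1)\,(\sigma/\tau)^{q(q-1)/2}.$$

Theorem 4.1 with $\mathcal I=\{1\}$ completes the proof. $\square$

**Remark 4.2** For lower triangular $A$ and nonsingular $K$, only one further stage number can occur. Let $N_c=\operatorname{diag}(c_i)$. The matrix $K+N_cA-AN_c$ is triangular with diagonal $K$, hence nonsingular. For $v,r\in\mathbb P_{\nu-1}$, (5) gives

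$$v(\mathbf c)^{\sf T}(K+N_cA-AN_c)\,r(\mathbf c)=\int_0^1vr\,dt+\langle tv,r\rangle-\langle v,tr\rangle=0 .$$

So $\mathbb R^s$ contains two orthogonal subspaces of dimension $\nu$, and $s\ge2q-2$. The next two sections treat the borderline case $s=2q-2$, in which (16) may hold or fail.

## 5 Two modified four-stage triplets

For $k=1$, no windows are needed. If $\mu(\mathcal I)<|\lambda|<1$, the choice

$$\beta_n=\lambda+C_n/\lambda \tag{17}$$

factors (12) into $z_n=(C_n/\lambda)z_{n-1}$ and $\delta_n=\lambda\delta_{n-1}+z_n$. Both recursions decay geometrically. Thus two consecutive ratios suffice whenever strong zero-stability is attainable at all.

Now let $s=4$ and $q=3$, so that $D^{\sf T}\mathbf c^3=1$. In [10], the methods are specified by $\hat A=V_4^{\sf T}AV_4$ and $\hat B=V_4^{\sf T}BV_4$. Write $X=(x_1,x_2)$ and $X_\dagger=(x_1^\dagger,x_2^\dagger)$. Formula (10) gives

$$
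\hat b_{42}=\hat a_{41}+x_1\sigma,\quad \hat b_{43}=\hat a_{41}+2x_1\sigma+x_2\sigma^2,\quad
\hat b_{24}=x_1^\dagger/\sigma,\quad \hat b_{34}=x_2^\dagger/\sigma^2,
$$

and $\beta_n$ enters only $\hat b_{44}$. Both triplets have $x_2^\dagger=0$. Since

$$\Gamma=\begin{pmatrix}-6&12\\-12&18\end{pmatrix},$$

we obtain

$$
\Delta(\sigma,\tau)=6Mx_1^\dagger\,(x_1+2x_2\sigma)\,\frac\sigma\tau. \tag{18}
$$

The conditions (4) do not involve $B_n$. So the boundary methods and triangular iterations of [10] can be kept.

### 5.1 The pulcherrima triplet `AP4o33vgi`

The data from [10] are

$$
\mathbf c^{\sf T}=\big(0,\tfrac13,\tfrac23,1\big),\qquad K=\tfrac18\operatorname{diag}(1,3,3,1),\qquad
A=\begin{pmatrix}1&0&0&0\\-\frac94&\frac94&0&0\\ \frac94&-\frac92&\frac94&0\\-1&\frac94&-\frac94&1\end{pmatrix},
$$

with $\hat a_{41}=0$ and $X=X_\dagger=(\frac1{36},0)$. One computes

$$
D=\tfrac92(-1,3,-3,1)^{\sf T},\quad A^{-1}D=\tfrac32(-3,1,1,0)^{\sf T},\quad A^{-\sf T}D=\tfrac32(0,-1,-1,3)^{\sf T},\quad M=\tfrac{81}4.
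$$

The polynomials $E\mathbf c^3$ and $E_\dagger\mathbf c^3$ interpolate $\mathbf c^3-A^{-1}D/M$ and $\mathbf c^3-A^{-\sf T}D/M$. They are $\frac73(t-\frac13)^2-\frac1{27}$ and $\frac19t+\frac23t^2$. Hence (10) and (18) give

$$
\hat b_{44}=\frac1{324}\Big(28\sigma_n+\frac1{\sigma_n}+16\beta_n\Big),\qquad C_n=\frac3{32}\,\frac{\sigma_n}{\sigma_{n-1}}. \tag{19}
$$

In particular, (16) holds.

**Theorem 5.1** *Keep all coefficients of `AP4o33vgi` except $\hat b_{44}$.*

*a) With $\sigma_0:=1$, let*

$$
\hat b_{44}=\frac1{324}\Big((28+16\varepsilon)\sigma_n+\frac1{\sigma_n}-\frac{24}5-5\,\frac{\sigma_n}{\sigma_{n-1}}\Big). \tag{20}
$$

*For $\varepsilon=0$, the method is strongly zero-stable on every compact interval. For $\varepsilon=3/335$, it coincides with `AP4o33vgi` on uniform grids and is strongly zero-stable whenever $0<\underline\sigma\le\bar\sigma\le67$.*

*b) If $\hat b_{44}$ is a function of $\sigma_n$ alone, zero-stability on $\mathcal I$ requires $\bar\sigma/\underline\sigma<24$. There is such a function for which the method is strongly zero-stable on $[0.31,3.26]$.*

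**Proof.** a) By (19), the choice (20) means that

$$\beta_n=-\frac3{10}-\frac5{16}\frac{\sigma_n}{\sigma_{n-1}}+\varepsilon\sigma_n.$$

With $z_n=(\delta_n+\frac3{10}\delta_{n-1})/\sigma_n$, recursion (12) becomes

$$
\begin{pmatrix}\delta_n\\ z_n\end{pmatrix}=
\begin{pmatrix}\varepsilon\sigma_n-\frac3{10}&-\frac5{16}\sigma_n\\ \varepsilon&-\frac5{16}\end{pmatrix}
\begin{pmatrix}\delta_{n-1}\\ z_{n-1}\end{pmatrix}.
$$

This change of variables and its inverse are bounded on $\mathcal I$. In both cases we have $\varepsilon\bar\sigma\le\frac35$. So the moduli of the entries are dominated by the fixed matrix

$$\begin{pmatrix}\frac3{10}&\frac5{16}\bar\sigma\\ \varepsilon&\frac5{16}\end{pmatrix}.$$

Its spectral radius is below one because $\frac5{16}\cdot\frac35<\frac7{10}\cdot\frac{11}{16}$. Lemma 3.2 gives strong zero-stability. For $\varepsilon=3/335$ and $\sigma_n\equiv1$, (20) yields $\hat b_{44}=4/67=48/804$, which is the value in [10].

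b) Grids with a constant ratio $\sigma$ require both roots of $\zeta^2-\beta(\sigma)\zeta+\frac3{32}$ to lie in the closed unit disc. Hence $|\beta(\sigma)|\le\frac{35}{32}$ on $\mathcal I$. Now let $\underline\sigma$ and $\bar\sigma$ alternate, and put $\rho=\bar\sigma/\underline\sigma$. The product of two consecutive $\Theta_n$ has determinant $(3/32)^2$ and trace

$$\beta(\underline\sigma)\beta(\bar\sigma)-\tfrac3{32}(\rho+\rho^{-1}).$$

The modulus of the trace must not exceed $1+(3/32)^2$. This gives $\rho+\rho^{-1}\le2258/96<24$.

For the last assertion, take $\beta(\sigma)=\lambda(\sigma+1/\sigma)$ with $\lambda=-\sqrt{3/32}$. Then (12) factors into $z_n=\lambda\sigma_nz_{n-1}$ and $\delta_n=(\lambda/\sigma_n)\delta_{n-1}+z_n$. Both multipliers have modulus below one on $[0.31,3.26]$. $\square$

With $\varepsilon=3/335$, the triplet keeps the angle $61.59^\circ$ of $A(\alpha)$-stability. On non-uniform grids, (20) gives up the flip symmetry of $B$ imposed in [10].

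### 5.2 The triplet `AP4o33vsi`

The coefficients in [10, Appendix A2] give

$$x_1\approx0.0035867,\qquad x_2\approx-0.0024653,\qquad x_1^\dagger\approx0.023212,\qquad M\approx343.9 .$$

Since $x_1,x_2,x_1^\dagger\ne0$, the determinant (18) is not a monomial, and a restriction is unavoidable. The factor $\sigma/\tau$ still telescopes, so

$$
\mu(\mathcal I)=\max_{\sigma\in\mathcal I}\big|6Mx_1^\dagger(x_1+2x_2\sigma)\big|\approx\max_{\sigma\in\mathcal I}|0.1718-0.2362\,\sigma|.
$$

Hence a strongly zero-stable completion exists exactly for $\bar\sigma<\sigma^*\approx4.96$, whatever $\underline\sigma>0$ is. Formula (17) provides one.

## 6 Pulcherrima triplets of higher order

We now show that (16) can be achieved in the borderline case for every order. Let $\nu\ge2$ and $s=2\nu$, so that $k=\nu-1$. Put

$$r_*(t)=\prod_{i\le\nu}(t-c_i),\qquad v_*(t)=\prod_{i>\nu}(t-c_i),$$

and let $\ell_1,\dots,\ell_\nu\in\mathbb P_{\nu-1}$ be the Lagrange polynomials of the first $\nu$ nodes. For lower triangular $A$, (5) forces $\langle v_*,r_*\rangle=0$. The first task is to reconcile this with positive weights.

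**Lemma 6.1** *There is a symmetric quadrature rule with positive weights, exact on $\mathbb P_{2\nu-1}$, with distinct nodes $c_1=0$, $c_2,\dots,c_\nu\in(0,\frac12)$ and $c_{s+1-i}=1-c_i$, such that*

$$\langle v_*,r_*\rangle=0,\qquad \langle v_*,\ell_\nu\rangle/v_*(c_\nu)>0 .$$

**Proof.** a) We work on $[-1,1]$ with the monic Legendre polynomials, $\pi_{j+1}=x\pi_j-\alpha_j\pi_{j-1}$. Let $n=2\nu-2$ and $\vartheta_*=\pi_n(1)/\pi_{n-1}(1)$. Then $\vartheta_*>\alpha_n$, because $\pi_{n+1}(1)>0$. For $\vartheta\in[\alpha_n,\vartheta_*]$ define

$$
\psi=x\pi_n-\vartheta\pi_{n-1},\qquad \omega=x\psi-(1-\vartheta/\vartheta_*)\pi_n .
$$

The polynomial $\omega$ is even, and $\omega(1)=0$. It is the characteristic polynomial of the Jacobi matrix with zero diagonal and squared off-diagonal entries $\alpha_1,\dots,\alpha_{n-1},\vartheta,1-\vartheta/\vartheta_*$.

For $\vartheta<\vartheta_*$, this matrix is irreducible. Its spectral measure is a symmetric rule with $2\nu$ distinct nodes and positive weights [3]. The moments up to degree $2n-1\ge2\nu-1$ involve only $\alpha_1,\dots,\alpha_{n-1}$, so the rule is exact up to this degree. The eigenvector for the eigenvalue $1$ is positive, since $\pi_j(1)>0$ and $\psi(1)>0$. By the Perron–Frobenius theorem, all nodes lie in $[-1,1]$.

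b) Let $x_1,\dots,x_\nu\le0$ be the $\nu$ smallest zeros of $\omega$ in increasing order, and let $y_i=x_i^2$. The function

$$
\varphi(\vartheta)=\int_{-1}^1\prod_{i}(x+x_i)\,\Big(\prod_i(x-x_i)\Big)'dx
$$

is continuous on $[\alpha_n,\vartheta_*]$. Its integrand has degree $2\nu-1$, vanishes at each $-x_i$, and equals $\omega'(x_i)$ at $x_i$.

Recall that the weights of a Lobatto rule with node polynomial $\chi$ are a fixed positive multiple of $\chi'(x_i)^{-2}$. For $\vartheta=\alpha_n$, the polynomial $\omega$ is the Lobatto node polynomial of degree $2\nu$. For $\vartheta=\vartheta_*$, we have $\omega=x\psi$, where $\psi$ is the Lobatto node polynomial of degree $2\nu-1$. Both rules integrate the integrand exactly. Up to positive factors, we therefore get the divided differences

$$
\begin{aligned}
\varphi(\alpha_n)&\sim\sum_{i=1}^{\nu}\frac1{\omega'(x_i)}=-\tfrac12\,[y_1,\dots,y_\nu]\,y^{-1/2},\\
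\varphi(\vartheta_*)&\sim\sum_{i=1}^{\nu-1}\frac{x_i}{\psi'(x_i)}=-\tfrac12\,[y_1,\dots,y_{\nu-1}]\,y^{-1/2}.
\end{aligned}
$$

They have opposite signs, since the derivatives of $y^{-1/2}$ alternate in sign. So $\varphi$ has an interior zero. Mapping the corresponding rule to $[0,1]$ gives $\langle v_*,r_*\rangle=0$, because $r_*(0)=0$.

c) The polynomial $v_*$ has constant sign on $[0,\frac12]$, and

$$
\sum_{j=2}^\nu c_j\langle v_*,\ell_j\rangle=\langle v_*,t\rangle=\int_0^1v_*\,dt=\sum_{i=1}^\nu\kappa_iv_*(c_i).
$$

Hence $\langle v_*,\ell_j\rangle$ has this sign for some $j\ge2$. We renumber the nodes symmetrically so that $j=\nu$. $\square$

Let $\Pi$ denote the flip permutation of the appropriate size.

**Theorem 6.1** *For every $q\ge3$, there is a standard pair of order $q$ with $s=2q-2$ stages and nodes in $[0,1]$ such that*

*a) $A$ is lower triangular with positive diagonal, and $K\succ0$;*

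*b) $\Pi\mathbf c=\mathbb 1-\mathbf c$, $\ \Pi K\Pi=K$ and $\Pi A\Pi=A^{\sf T}$;*

*c) the pair has a strongly zero-stable completion on every compact interval of ratios.*

**Proof.** Take $\mathbf c$ and $K$ from Lemma 6.1. We construct

$$A=\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix}$$

with $\nu\times\nu$ blocks. The first $\nu-1$ rows contain only the diagonal entries

$$
a_{11}=\theta>0,\qquad a_{ii}=\nu\kappa_i/c_i\quad(2\le i<\nu). \tag{21}
$$

It suffices to enforce (5) for $v\in\mathbb P_{\nu-1}\cup\{v_*\}$ and $r\in\mathbb P_{\nu-1}\cup\{r_*\}$.

- For $(v_*,r_*)$, both sides vanish.
- The pairs $(v_*,\ell_j)$ involve only $A_{11}$ and determine its last row, as $v_*(c_\nu)\ne0$. In particular, $a_{\nu\nu}=\langle v_*,\ell_\nu\rangle/v_*(c_\nu)>0$, independently of $\theta$.
- With $\check r(t)=r(1-t)$, integration by parts gives $\langle v,r\rangle=\langle\check r,\check v\rangle$. Since $\check r_*=\pm v_*$, the choice $A_{22}=\Pi A_{11}^{\sf T}\Pi$ settles the pairs $(v,r_*)$.
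- The pairs in $\mathbb P_{\nu-1}\times\mathbb P_{\nu-1}$ determine $A_{21}$ uniquely, since both halves of the nodes have nonsingular Vandermonde matrices.

The matrix $\Pi A^{\sf T}\Pi$ also satisfies (5), has the same block form, and has the same diagonal blocks. By uniqueness it equals $A$. This proves a) and b).

By (8), the $j$-th column of $DX$ is $A\mathbf c^j-jK\mathbf c^{j-1}$. A vector in the range of $D$ is determined by its first $k=\nu-1$ entries, because the other $\nu+1$ nodes are distinct. By (21) and $c_1=0$, these entries do not depend on $\theta$, and they vanish for $j=\nu$. So $X$ is independent of $\theta$ and has a zero last column. By b), the same holds for $X_\dagger$.

Thus (13) reduces to a product of $k\times k$ matrices, of which only $M$ depends on $\theta$. Since $\det A$ is proportional to $\theta^2$, formula (7) gives

$$
\Delta(\sigma,\tau)=\text{const}\cdot\theta^{-2}\,(\sigma/\tau)^{k(k+1)/2}.
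$$

For large $\theta$ this is (16), and Corollary 4.1 proves c). $\square$

For $q=3$, the condition $\langle v_*,r_*\rangle=0$ gives $c_2=\frac13$, and $\theta=1$ reproduces the pulcherrima pair. Lemma 3.1c) extends each pair to a triplet. By Remark 4.2, property a) is impossible with fewer stages.

## 7 Global error estimates

Theorem 6.1 in [10] uses a fixed weighted norm and super-convergence conditions, so it does not cover our completions. We show that (6) is enough. The argument combines a summation of local errors, as in Skeel's quasi-consistency [13], with the usual treatment of isolated solutions of boundary value problems [6].

We consider unconstrained controls and nonsingular $K$. Then (2) is supplemented by $\nabla_uf(Y_{ni},U_{ni})^{\sf T}P_{ni}=0$. Let $f$ and $\mathcal C$ be smooth, and let $(y^\star,p^\star,u^\star)$ be a smooth solution of the optimality system of (1) along which $\nabla_{uu}(p^{\sf T}f)$ is nonsingular. The implicit function theorem gives $u=u(y,p)$ near this solution, and the same function eliminates $U_{ni}$ at every stage. For $z=(y,p)$ there remains the problem

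$$
y'=g^Y(z),\quad y(0)=y_0,\qquad p'=g^P(z),\quad p(T)=\nabla\mathcal C(y(T))^{\sf T}. \tag{22}
$$

We call the solution *regular* if, in addition, the homogeneous linearization of (22) at $z^\star$ has only the zero solution.

**Theorem 7.1** *Consider a standard pair of order $q\ge2$ with nonsingular $K$ and nodes in $[0,1]$, nonsingular boundary matrices satisfying (4), and a strongly zero-stable completion on $\mathcal I$. Let the unconstrained problem have a smooth regular solution. For all grids with ratios in $\mathcal I$ and sufficiently small $H=\max_nh_n$, the discrete optimality system has a locally unique solution with*

$$
\max_{n,i}\big(\|Y_{ni}-y^\star(t_{ni})\|+\|P_{ni}-p^\star(t_{ni})\|+\|U_{ni}-u^\star(t_{ni})\|\big)=O(H^q).
$$

*The constant depends on the problem, the triplet and $\mathcal I$, but not on the grid.*

**Proof.** a) Let $\mathcal A$ be the block bidiagonal matrix with diagonal blocks $A_n$ and subdiagonal blocks $-B_n$. For $j<n$, its inverse has the blocks

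$$A_n^{-1}A\,\bar B_n\cdots\bar B_{j+1}A_j^{-1}=\mathbb 1\mathbb 1^{\sf T}+O(\gamma^{n-j}),$$

by (4) and (6). Hence, for any right-hand side $\rho$,

$$
(\mathcal A^{-1}\rho)_n=\mathbb 1\sum_{j<n}\mathbb 1^{\sf T}\rho_j+O(\|\rho\|_\infty),\qquad
(\mathcal A^{-\sf T}\rho)_n=\mathbb 1\sum_{j>n}\mathbb 1^{\sf T}\rho_j+O(\|\rho\|_\infty). \tag{23}
$$

The boundary terms with $a$ and $w$ in (2) are propagated exactly as constants. Applying $\mathcal A^{-1}$ and $\mathcal A^{-\sf T}$, we write (2) as $Z=\mathcal T(Z)$ for $Z=(Y,P)$. By (23), $\mathcal T'$ is Lipschitz continuous in the maximum norm near the vector $\mathbf z=(\mathbf y,\mathbf p)$ of exact stage values, uniformly in the grid.

b) By (3), (4) and the boundedness of $B_n$, the residuals $\rho_n$ of $\mathbf y$ in the state equations are $O(H^q)$. Moreover, $\mathbb 1^{\sf T}a=1$ and $\mathbb 1^{\sf T}A_j=\mathbb 1^{\sf T}B_{j+1}=\mathbb 1^{\sf T}A$ for $j<N$. So the sum of the residuals telescopes on every grid:

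$$
\sum_{j<n}\mathbb 1^{\sf T}\rho_j=\mathbb 1^{\sf T}A\,\mathbf y_{n-1}-y_0-\sum_{j<n}h_j\mathbb 1^{\sf T}K\mathbf y_j',\qquad 1\le n\le N.
$$

By (5), the first term on the right is $y^\star(t_n)+O(H^q)$. The last sum is $y^\star(t_n)-y_0+O(H^q)$, since $2\nu-1\ge q-1$. The total is therefore $O(H^q)$.

The adjoint residuals telescope in the same way. Here one uses $A_j\mathbb 1=B_j\mathbb 1=A\mathbb 1$ for $j\ge1$, together with

$$\mathbb 1^{\sf T}A^{\sf T}\mathbf p_j=p^\star(t_j)+O(H^q),\qquad w^{\sf T}\mathbf y_N=y^\star(T)+O(H^q).$$

Thus (23) gives $\mathbf z-\mathcal T(\mathbf z)=O(H^q)$.

c) We claim that $I-\mathcal T'(\mathbf z)$ has a uniformly bounded inverse for small $H$. Otherwise there are grids with $H\to0$ and vectors $Z$ of norm one with $Z-\mathcal T'(\mathbf z)Z\to0$. By (23),

$$
\begin{aligned}
Y_{ni}&=\sum_{j<n}h_j\sum_l\kappa_l\nabla g^Y(z^\star(t_{jl}))Z_{jl}+o(1),\\
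P_{ni}&=\nabla^2\mathcal C(y^\star(T))\,w^{\sf T}Y_N-\sum_{j\ge n}h_j\sum_l\kappa_l\nabla g^P(z^\star(t_{jl}))Z_{jl}+o(1).
\end{aligned}
$$

Without the $o(1)$ terms, the right-hand sides are the values at $t_n$ of uniformly bounded, uniformly Lipschitz, piecewise linear functions. A subsequence converges uniformly to a function of norm one. Since $\sum_l\kappa_l=w^{\sf T}\mathbb 1=1$, the limit solves the homogeneous linearization of (22). This contradicts regularity.

By a)–c), the Newton–Kantorovich theorem yields a locally unique solution with $Z-\mathbf z=O(H^q)$. The estimate for the control follows from $U_{ni}=u(Y_{ni},P_{ni})$. $\square$

**Remark 7.1** The theorem also applies to the unmodified triplet `AP4o33vsi` on any interval where it is strongly zero-stable. The condition $\sigma_n=1+O(h_n)$ imposed in [10] is therefore not needed for order three. Unlike the estimate in [10], our bound is stated in terms of $H$ and is not localized.

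## 8 Conclusion

For a given standard pair, the stepsize ratios compatible with strong zero-stability are decided by the determinant $\Delta$. Among diagonally implicit methods with positive weights that are strongly zero-stable on uniform grids, an intrinsic restriction can occur only for $s=2q-2$. It does occur for `AP4o33vsi`, at $\sigma^*\approx4.96$. It does not occur for the pulcherrima triplet or for its generalizations in Theorem 6.1. For the pulcherrima triplet, it suffices to let one coefficient depend on the previous ratio as well, and no formula in the current ratio alone can do the same.

The constants in our estimates depend on the interval of ratios and may be large. We have not extended the stiff norm bounds of [11] to the larger intervals. We have also not established $A(\alpha)$-stability or fast boundary iterations for the new triplets with $q\ge4$.

## References

[1] D. Aeyels and J.L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica*, 28:1159–1168, 1992.

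[2] Z. Artstein and G. Weiss. State nullification by memoryless output feedback. *Math. Control Signals Systems*, 17:38–56, 2005.

[3] G.H. Golub and J.H. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 23:221–230, 1969.

[4] R.D. Grigorieff. Stability of multistep-methods on variable grids. *Numer. Math.*, 42:359–377, 1983.

[5] N. Guglielmi and M. Zennaro. On the zero-stability of variable stepsize multistep methods: the spectral radius approach. *Numer. Math.*, 88:445–458, 2001.

[6] H.B. Keller. Approximation methods for nonlinear problems with application to two-point boundary value problems. *Math. Comp.*, 29:464–474, 1975.

[7] J. Lang and B.A. Schmitt. Discrete adjoint implicit peer methods in optimal control. *J. Comput. Appl. Math.*, 416:114596, 2022.

[8] J. Lang and B.A. Schmitt. Implicit peer triplets in gradient-based solution algorithms for ODE constrained optimal control. *J. Optim. Theory Appl.*, 203:985–1026, 2024.

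[9] J. Lang and B.A. Schmitt. Variable-stepsize implicit peer triplets in ODE constrained optimal control. *J. Comput. Appl. Math.*, 460:116417, 2025. Numbering as in arXiv:2404.13716.

[10] J. Lang and B.A. Schmitt. Implicit third-order peer triplets with variable stepsizes for gradient-based solutions in large-scale ODE-constrained optimal control. arXiv:2509.11684, 2025.

[11] J. Lang and B.A. Schmitt. Stiff norm estimates for variable-stepsize peer two-step methods. arXiv:2608.26913, 2026.

[12] H. Podhaisky, R. Weiner, and B.A. Schmitt. Rosenbrock-type 'Peer' two-step methods. *Appl. Numer. Math.*, 53:409–420, 2005.

[13] R.D. Skeel. Analysis of fixed-stepsize methods. *SIAM J. Numer. Anal.*, 13:664–685, 1976.
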